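# Self-Enforcing Coalitions in Terminating Hybrid Games with Real Payoffs: Three Players Reduce to Two, Four Do Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** Three-player differential game logic reduces to the two-player logic $\mathsf{dGL}$, but it keeps each coalition fixed throughout a game. This paper determines how far such a reduction extends when coalitions can form at any point of play and must withstand defections by their own members. The logic $\mathsf{CP}_n$ extends $\mathsf{dGL}$ by a modality for the perfectly coalition-proof equilibria of $n$-player hybrid games with perfect information, pure strategies, real-valued payoffs and no infinite plays. For $n\le 3$, it translates effectively into $\mathsf{dGL}$ and has a sound and relatively complete calculus. For $n\ge4$, it defines every $\Sigma^2_{n-3}$ relation of third-order arithmetic, and only $\Delta^2_{n-2}$ relations. Hence every player after the third strictly increases the expressive power, and no sound effective calculus for four players is complete relative to $\mathsf{dGL}$. The lower bounds need only loop-free games with bounded clocks and piecewise polynomial payoffs. In one such four-player game, a given outcome is an equilibrium outcome exactly if the continuum hypothesis holds.

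## 1 Introduction

When several cyber-physical systems share a road, an airspace or a power grid, their safety depends on which of them act together. Differential game logic $\mathsf{dGL}$ [11] verifies hybrid games between two players with opposite goals. Butte and Platzer [5] extend it to a logic $\mathsf{dGL}_3$ for three players with individual goals, and prove that $\mathsf{dGL}_3$ reduces to $\mathsf{dGL}$. Their aim is to reason about coalitions that form freely during play, and they expect further players to add nothing essential.

A formula of $\mathsf{dGL}_3$ can ask which coalitions win a game. However, the coalition under consideration stays the same from the first move to the last. Autonomous agents are not bound in this way. Some of them may abandon an agreement halfway through, and some of those may then abandon the new agreement. The classical solution concept for this situation is the *perfectly coalition-proof equilibrium* of Bernheim, Peleg and Whinston [3]. Any coalition may deviate at any time, provided that all its members gain strictly and the deviation is itself safe from further deviations by its members.

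This paper adds these equilibria to $\mathsf{dGL}$, for games in which all plays are finite, strategies are pure and goals are achieved to a degree in $[0,1]$. The expressive power of the resulting $n$-player logics is

$$\mathsf{dGL}\;=\;\mathsf{CP}_2\;=\;\mathsf{CP}_3\;<\;\mathsf{CP}_4\;<\;\mathsf{CP}_5\;<\;\cdots$$

and their union is exactly third-order arithmetic. So three players still reduce to two, and three is the largest number for which this is true.

A strategy in a hybrid game is an arbitrary function on the reals, and $\mathsf{dGL}$ has no quantifiers over such functions. For three players, stability nevertheless has a certificate that uses one real number per node and can be checked one play at a time. With four players, a coalition of three can compare decisions that the fourth takes in *different* plays. This forces the fourth player to describe a set of reals consistently, although no information is hidden. Each further player adds one quantifier alternation over such sets.

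The lower bounds use ties and infinitely many payoff values. They make no claim about Boolean goals and do not contradict the theorems of [5].

Section 2 discusses earlier work, and Section 3 collects the required facts about definability. Section 4 defines $\mathsf{CP}_n$. Section 5 establishes the reduction and the hierarchy, and Section 6 derives their consequences for proof calculi. All lemmas are proved in the appendix.

## 2 Related Work

**General.** The equilibrium concept is due to Bernheim, Peleg and Whinston [3], who define it by recursion on the numbers of players and stages. Backward induction on sets of outcomes, with the worst continuation serving as a punishment, appears in Harris [7]. Discarding Pareto-dominated continuations at every stage is familiar from renegotiation in repeated games [2]. Lemma 8 combines these two known ideas. The certificates for three players and the hierarchy are, to the best of our knowledge, new.

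**2-Player Games.** Platzer [11] proves relative completeness of $\mathsf{dGL}$, and Abou El Wafa and Platzer [1] identify it with a fixpoint logic. Both results are used here. Platzer also notes that coalitions and payoffs can be modeled in $\mathsf{dGL}$, whereas imperfect information leads to Henkin quantifiers. Section 5.2 obtains second-order quantification over the reals under perfect information. Semi-competitive differential game logic [4] treats two players with overlapping Boolean goals and reduces to $\mathsf{dGL}$.

**3-Player Games.** The closest work is $\mathsf{dGL}_3$ [5]. Its reduction gives the moves of a fixed coalition to one player and all other moves to the opponent. That method does not apply when coalitions change. In the reduction given here, the two players instead construct and challenge a certificate.

**n-Player Games.** Complexity is known to grow with the number of players in other settings. Peterson and Reif [10] obtain this from private information, and Jeroslow [8] from multilevel linear programs. Cheval et al. [6] encode quantified Boolean formulas in optimal correlated equilibria of multiplayer extensive-form games. The construction here needs neither hidden information nor randomization, and it also works for explicitly listed finite trees.

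## 3 Preliminaries

The games of $\mathsf{dGL}$ are built from assignments, differential equations and tests by choice, sequence, repetition and exchange of the two players. The formula $\langle\beta\rangle P$ says that the first player can force game $\beta$ to end in $P$ or win prematurely [11]. Terms are polynomials with rational coefficients, and there are no uninterpreted symbols. A formula has finitely many variables, so it defines a relation on $\mathbb R$. The metatheory is ZFC.

Let $\mathcal R=(\mathbb R,0,1,+,\cdot,<,\mathbb Z)$. This structure defines a coding of finite and countable sequences of reals by single reals. Its first-order formulas can therefore speak about countable sets, continuous functions, solutions of differential equations and well-foundedness. Least fixpoint logic over $\mathcal R$ is denoted by LFP.

For $k\ge1$, a relation is $\Sigma^2_k$ if it is defined in $\mathcal R$ by a formula
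$$\exists\bar X_1\,\forall\bar X_2\cdots Q\bar X_k\;\varphi,$$
where the $\bar X_j$ are tuples of subsets of $\mathbb R$ and $\varphi$ is first-order. Free set variables are allowed, but no other real or set parameters. A relation is $\Delta^2_k$ if both it and its complement are $\Sigma^2_k$. These classes are the levels of third-order arithmetic.

The following known facts are used.

- **(F1)** $\mathsf{dGL}$ and LFP define the same relations, with computable translations [1, Theorem 5.5, Sections 6 and C].
- **(F2)** The $\mathsf{dGL}$ calculus is sound, and complete relative to every differentially expressive logic [11, Section 4].
- **(F3)** $\Sigma^2_k$ is effectively closed under $\wedge$, $\vee$, real quantifiers and existential set quantifiers. The set $\mathrm{Tr}_k$ of codes of true $\Sigma^2_k$ sentences is $\Sigma^2_k$ but not $\Delta^2_k$.

Fact (F3) is the usual hierarchy theorem, obtained from choice, pairing and diagonalization. Two standard observations on inductive definitions (cf. [9]) are also needed. A tree is *well-founded* if it has no infinite branch.

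**Lemma 1 (Closure).**

1. *Let $T$ be a well-founded tree coded by reals. Let $R(v,s)$ be defined recursively by a first-order formula over LFP-definable relations that queries $R(c,\cdot)$ only for children $c$ of $v$. Then $R$ is LFP-definable, uniformly in $T$ and any other set parameters.*
2. *$\Delta^2_k$ is effectively closed under first-order operations and least fixpoints.*

## 4 Coalition-Proof Differential Game Logic $\mathsf{CP}_n$

The players are $N=\{1,\dots,n\}$. A *coalition* is a nonempty subset of $N$.

### 4.1 Syntax

The games are those of [5], with $n$ players. An index names the player in control.

**Definition 2 (Syntax).** Games and formulas of $\mathsf{CP}_n$ are given by
$$\alpha::=x:=e\mid\{x'=f(x)\,\&\,Q\}_i\mid ?_iQ\mid\alpha_1\cup_i\alpha_2\mid\alpha_1;\alpha_2\mid\alpha^{*i}$$
$$P,Q,F::=e\ge\tilde e\mid\neg P\mid P\wedge Q\mid\exists x\,P\mid\langle\beta\rangle P\mid\mathsf{Eq}(\alpha;P_1,\dots,P_n)\,F$$
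where $i\in N$ and $\beta$ is a $\mathsf{dGL}$ game whose tests and domains may be $\mathsf{CP}_n$ formulas.

The new modality says that $\alpha$, played with goals $P_1,\dots,P_n$, has an equilibrium that ends in $F$. A reserved variable $g$ grades the goals. For example, the goal $g\le x$ pays $x$ when $0\le x\le1$. A goal without $g$ pays $1$ if it holds and $0$ otherwise, as in [5].

### 4.2 Semantics

**Definition 3 (Game tree).** The nodes of $T(\alpha,\omega)$ are the finite sequences of decisions that can occur when $\alpha$ is played from state $\omega$. Player $i$ decides the branch of $\cup_i$, the duration of $\{x'=f(x)\,\&\,Q\}_i$ within $Q$, and whether to repeat $\alpha^{*i}$. Assignments and successful tests create no nodes.

If a test of player $i$ fails, or their evolution domain is initially false, the play ends with payoff $0$ for $i$ and $1$ for everyone else. If it ends normally at a leaf $\ell$ with state $\nu$, then
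$$u_i(\ell)=\sup\big(\{0\}\cup\{r\in[0,1]:\nu_g^r\models P_i\}\big),$$
where $\nu_g^r$ is $\nu$ with $g$ set to $r$.

A finite run is coded by one real. Hence this tree, including its owners, states and payoffs, is first-order definable in $\mathcal R$ from $\omega$ and the meanings of the tests, domains and goals.

Now let $T$ be any well-founded game tree, and let $T_v$ be the subtree with root $v$. A *profile* $\sigma$ selects a child $\sigma(v)$ of every inner node $v$. The leaf that it reaches from $v$ is $\sigma[v]$. Write $\tau\sim_C\sigma$ if the two profiles agree at all nodes owned by players outside $C$. Write $\ell'>_C\ell$, and say that $\ell'$ *dominates* $\ell$ for $C$, if $u_i(\ell')>u_i(\ell)$ for all $i\in C$.

**Definition 4 (Blocking).** The first two notions are defined by simultaneous recursion on $C$ and $v$.

- A profile $\tau$ is *$C$-self-enforcing at $v$* if no coalition $D\subseteq C$ blocks $\tau$ at any $w\in T_v$ with $(D,w)\ne(C,v)$.
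- $C$ *blocks* $\sigma$ at $v$ if some $\tau\sim_C\sigma$ is $C$-self-enforcing at $v$ and satisfies $\tau[v]>_C\sigma[v]$.
- $\sigma$ is *$C$-stable at $v$* if no coalition $D\subseteq C$ blocks $\sigma$ at any $w\in T_v$.

An *equilibrium* is a profile that is $N$-stable at the root.

This is the recursion of [3], applied to well-founded trees with every subtree counted as a subgame. All three notions depend only on the restriction of the profile to $T_v$. Stability implies self-enforcement. Moreover, a profile is $C$-self-enforcing at $v$ exactly if it is $C$-stable at all children of $v$ and $D$-stable at $v$ for all $D\subsetneq C$.

**Definition 5 (Semantics).** $\mathsf{Eq}(\alpha;P_1,\dots,P_n)F$ is true in $\omega$ if $T(\alpha,\omega)$ is well-founded and has an equilibrium whose play ends in a state satisfying $F$. All other operators are interpreted as in $\mathsf{dGL}$.

An additional player with goal $\top$ and no moves or tests always receives $1$, and so belongs to no blocking coalition. Thus $\mathsf{CP}_n$ embeds into $\mathsf{CP}_{n+1}$.

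**Example 6.** A truck (player 1) either stays at its depot or visits a charging station. The operator (player 2) earns a flat fee and chooses the charging time:
$$s:=0\;\cup_1\;\big(s:=1;\ t:=0;\ \{t'=1\,\&\,t\le1\}_2\big).$$
The goals are $P_1\equiv(s=0\wedge g\le\frac12)\vee(s=1\wedge g\le t)$ and $P_2\equiv s=1$. Suppose the operator plans $t=0$ and the truck stays away. Neither player can improve alone, but $\{1,2\}$ blocks this profile by agreeing on a visit with $t=1$. The equilibrium outcomes are exactly those with $s=1$ and $t\ge\frac12$.

## 5 Important Properties

All trees in this section are well-founded.

### 5.1 Three Players

Coalitions are treated in order of size. Call $\sigma$ *optimal* at a node $v$ of player $i$ if $u_i(\sigma[c])\le u_i(\sigma[v])$ for all children $c$ of $v$.

**Lemma 7 (Single players).** *$\sigma$ is $\{i\}$-stable at $v$ iff it is optimal at all nodes of $i$ in $T_v$.*

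For a pair $D$ and a profile $\sigma$, the outcomes on which $D$ can agree are computed by backward induction. Put $L(v)=\{v\}$ at leaves, and $L(v)=L(\sigma(v))$ if the owner of $v$ is outside $D$. If the owner is $i\in D$, put
$$\begin{aligned}
I(v)&=\{r\in\mathbb R:\text{every child $c$ of $v$ has some $\ell\in L(c)$ with }u_i(\ell)\le r\},\\
M(v)&=\{\ell:\ell\in L(c)\text{ for some child $c$, and }u_i(\ell)\in I(v)\},\\
L(v)&=\{\ell\in M(v):\text{no $\ell'\in M(v)$ has }\ell'>_D\ell\}.
\end{aligned}$$

**Lemma 8 (Pairs).** *$\sigma$ is $D$-stable at $v$ iff $\sigma[w]\in L(w)$ for all $w\in T_v$ and $\sigma$ is optimal at all nodes of members of $D$ in $T_v$.*

The sets $L(v)$ depend on the third player's entire strategy and can be arbitrarily complicated. However, a leaf is removed from them only by a threshold or by strict domination. Both conditions are determined by countably many witnesses.

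**Definition 9 (Certificate).** Fix a coalition $C$ of three players and a profile $\rho$, which supplies the moves of any outsiders. A *label* for a node $v$ consists of a leaf $\ell_v\in T_v$ and, for each pair $D\subset C$,

- countable sets $W_v$ and $B_v$ of leaves of $T_v$, and
- a countable set $E_v$ of pairs $(c,r)$, where $c$ is a child of $v$ and $r\in\mathbb R$.

The index $D$ is suppressed. Put $I_v=\{r:r>r'\text{ for all }(c,r')\in E_v\}$. For inner $v$, let $c_v$ be the child with $\ell_v\in T_{c_v}$.

A leaf $\ell\in T_v$ *passes* an inner node $v$ with owner $i$ if either

- $i\notin D$ and $\ell\in T_{c_v}$, or
- $i\in D$, $u_i(\ell)\in I_v$, and no $\ell'\in B_v$ has $\ell'>_D\ell$.

Let $L'(v)$ be the set of leaves $\ell\in T_v$ that pass all inner nodes on the path from $v$ to $\ell$.

A labelling of a subtree is a *certificate* if the following hold for every pair $D\subset C$. Condition 1 concerns every node $v$. The others concern every inner node $v$, its owner $i$ and each child $c$.

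1. $\ell_v\in W_v\subseteq L'(v)$.
2. If $c=c_v$, then $\ell_c=\ell_v$. If $i\in C$, then $u_i(\ell_c)\le u_i(\ell_v)$. If $i\notin C$, then $c_v=\rho(v)$.
3. If $i\in D$ and $r\in I_v$, then $u_i(\ell)\le r$ for some $\ell\in W_c$.
4. If $i\in D$ and $(c,r)\in E_v$, then $u_i(\ell)>r$ for all $\ell\in L'(c)$.
5. If $i\in D$, then the set $\{\ell\in L'(c):u_i(\ell)\in I_v\}$ contains $B_v\cap T_c$, and all its payoff vectors lie in the closure of $u(B_v)\subseteq\mathbb R^n$.

**Lemma 10 (Certificates).** *A family $(\ell_w)_{w\in T_v}$ extends to a certificate iff there is a profile $\sigma\sim_C\rho$ that is $D$-stable at $v$ for all pairs $D\subset C$ and has $\sigma[w]=\ell_w$ for all $w\in T_v$.*

A label is coded by a single real, and certificates can be checked branch by branch. One player can therefore announce labels while an opponent selects the branch. To claim that all three members of $C$ would deviate, the opponent starts a new certificate and the roles are exchanged. This gives a definition of
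$$\mathrm{SE}_C(\rho,v)=\{\sigma[v]:\sigma\sim_C\rho\text{ is $C$-self-enforcing at }v\}$$
without quantifiers over profiles.

**Lemma 11 (Triples).** *For $|C|=3$, the relation $\ell\in\mathrm{SE}_C(\rho,v)$ is LFP-definable, uniformly in the tree and in $\rho$.*

**Theorem 12 ($\mathsf{dGL}$ equivalence).** *For $n\le3$, every $\mathsf{CP}_n$ formula $P$ can be effectively translated into an equivalent $\mathsf{dGL}$ formula $P^\flat$.*

*Proof.* It suffices to treat $n=3$. By (F1), it suffices to translate into LFP, by induction on $P$. Only the new modality needs an argument. By induction, its tree and the truth of $F$ at the leaves are LFP-definable, and so is well-foundedness of the tree. In a well-founded tree, the equilibrium outcomes are the elements of $\mathrm{SE}_N(\rho,\mathrm{root})$ that no other element dominates for $N$. There are no outsiders, so $\rho$ plays no role. Lemma 11 applies. ∎

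### 5.2 Four and More Players

A *$k$-block condition* consists of

- disjoint sets $V_1,\dots,V_k$ of Boolean variables,
- an AND/OR tree $\Phi$ of finite height whose leaves are literals over these variables, and
- an injection that assigns to each literal a *code* in $[0,1]$.

The sets $V_j$ and the branching of $\Phi$ may be infinite. The condition is *true* if
$$\exists X_1\,\neg\exists X_2\cdots\neg\exists X_k\;\Phi,$$
where $X_j$ ranges over the assignments to $V_j$.

The condition is turned into a game for the $k+3$ players $1,\dots,k$, $z=k+1$, $a$ and $b$. Put $h=k+2$ and $K=k+4$. Payoffs are given in $[0,K]$ and divided by $K$ at the end. Payoffs that are not mentioned are $0$.

**The comparison game $G_{k+1}$.** Player $a$ goes left or right.

- *Left.* Player $z$ selects a variable, possibly in several moves, with exactly one path to each variable. If it lies in $V_j$, player $j$ chooses its truth value. This makes one of its two literals false. Let $x$ be the code of that literal. Finally, $b$ chooses to be *stingy* or *generous*.
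- *Right.* The tree $\Phi$ is played, with $z$ moving at AND nodes and player $k$ at OR nodes. Let $y$ be the code of the literal reached.

| Leaf | $u_a$ | $u_b$ | $u_z$ |
|---|---|---|---|
| left, stingy | $h+x$ | $h-x$ | $0$ |
| left, generous | $K$ | $h-x$ | $0$ |
| right | $h+y$ | $h-y$ | $h$ |

A strategy $\xi_j$ of player $j\le k$ in this game is an assignment to $V_j$. For $j=k$, it also includes a choice at every OR node. Say that $\xi_1,\dots,\xi_k$ have a *conflict* if some leaf of $\Phi$ that is reachable under these OR choices is false under these assignments.

The right side can be a stable outcome only if $x=y$. If $y<x$, then $a$ leaves alone. If $y>x$, then $a$ and $b$ leave together.

**Lemma 13 (Comparison).** *Fix $\xi_1,\dots,\xi_k$.*

1. *$G_{k+1}$ has an equilibrium extending these strategies. If they have a conflict, it can be chosen to end on the right.*
2. *If a profile extending them is $\{a,b\}$-stable at the root and ends on the right, they have a conflict.*

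**The negation games $G_k,\dots,G_1$.** Let $C_j=\{j,\dots,k+1\}\cup\{a,b\}$, so that $C_1$ contains everyone and $C_{k+2}=\{a,b\}$.

At the root of $G_j$, player $a$ either takes a leaf $o_j$, which pays $j$ to every member of $C_j$, or enters a chain of *veto nodes*. The chain has one node for each $i\in C_{j+1}\setminus\{a\}$ and leads into $G_{j+1}$. At their veto node, player $i$ either continues or moves to a *stop node*. There, $a$ chooses between a *reward leaf*, which pays $K$ to $i$, and a *zero leaf*, which pays nothing to anyone.

The *targets* of $G_{k+1}$ are its right leaves. For $j\le k$, the only target of $G_j$ is $o_j$. Let $\xi_{k+1}$ be a dummy parameter that constrains no moves. Let $\theta_{k+1}$ say that there is a conflict, and put
$$\theta_j(\xi_1,\dots,\xi_j)\iff\neg\exists\xi_{j+1}\;\theta_{j+1}(\xi_1,\dots,\xi_{j+1}).$$
Players $1,\dots,\min(j,k)$ have no moves in $G_j$ outside the comparison game.

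**Lemma 14 (Negation).** *Let $1\le j\le k+1$ and fix $\xi_1,\dots,\xi_j$.*

1. *$G_j$ has an equilibrium extending these strategies. If $\theta_j$ holds, it can be chosen to end in a target of $G_j$.*
2. *If a profile extending them is $C_{j+1}$-stable at the root of $G_j$ and ends in a target of $G_j$, then $\theta_j$ holds.*

*Consequently, $o_1$ is an equilibrium outcome of $G_1$ iff the $k$-block condition is true.*

Very simple hybrid games suffice to implement this construction. A *clock game* is built by sequence and choice from constant assignments and the moves
$$\mathrm{pick}_i(t)\;\equiv\;t:=-1;\ \{t'=1\,\&\,t\le1\}_i.$$
For each of its finitely many sequences of discrete choices, the payoffs are rational polynomials in the clock values and the parameters.

**Lemma 15 (Clock games).** *From a $\Sigma^2_k$ definition of $A\subseteq[-1,1]^d$, where $d\ge0$, one can compute a $(k+3)$-player clock game $\alpha$ and quantifier-free formulas $\bar P,F$ of real arithmetic such that, for all $\bar x\in[-1,1]^d$,*
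$$\bar x\in A\iff\mathsf{Eq}(\alpha;\bar P)F\text{ is true at }\bar x.$$

In the other direction, Lemma 11 removes the strategy quantifiers for coalitions of three. Every further member costs one level.

**Lemma 16 (Upper bound).** *For $n\ge3$, every $\mathsf{CP}_n$ formula defines a $\Delta^2_{n-2}$ relation. The $\Sigma^2_{n-2}$ definitions of the relation and its complement are computable from the formula.*

**Theorem 17 (Player hierarchy).** *As classes of definable relations on $\mathbb R$,*
$$\Sigma^2_{n-3}\subseteq\mathsf{CP}_n\subseteq\Delta^2_{n-2}\qquad(n\ge4).$$
*For every $n\ge3$, $\mathsf{CP}_{n+1}$ is strictly more expressive than $\mathsf{CP}_n$. In particular, $\mathsf{CP}_n$ is equiexpressive with $\mathsf{dGL}$ iff $n\le3$. Together, the logics $\mathsf{CP}_n$ define exactly the relations on $\mathbb R$ definable in third-order arithmetic.*

*Proof.* The upper bound is Lemma 16. For the lower bound, pull a $\Sigma^2_{n-3}$ relation back along the bijection $t\mapsto t/(1-t^2)$ from $(-1,1)$ to $\mathbb R$ in each coordinate. Apply Lemma 15, and undo the pullback by first-order quantifiers. For $n\ge3$, the set $\mathrm{Tr}_{n-2}$ is therefore definable in $\mathsf{CP}_{n+1}$. By (F3) and Lemma 16, it is not definable in $\mathsf{CP}_n$. The remaining claims follow from the two bounds and Theorem 12. ∎

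**Corollary 18 (Continuum hypothesis).** *There is a four-player clock game without parameters, with a leaf $o$, such that ZFC proves: $o$ is an equilibrium outcome iff the continuum hypothesis holds.*

*Proof.* The continuum hypothesis holds iff $\mathbb R$ has a linear order in which every element has only countably many predecessors. Countability is first-order in $\mathcal R$, so this is a $\Sigma^2_1$ sentence. Apply Lemma 15. ∎

The construction also applies to ordinary finite games.

**Corollary 19 (Finite trees).** *Given an explicitly listed finite game tree with perfect information and rational payoffs, deciding whether a given leaf is an equilibrium outcome is $\Sigma^p_{n-3}$-hard for each fixed $n\ge4$. It is PSPACE-complete if $n$ is part of the input.*

*Proof.* A quantified Boolean formula with $k$ blocks, the first existential, can be written as a finite $k$-block condition. Its game $G_1$ has polynomial size, so Lemma 14 gives both lower bounds. For membership in PSPACE, evaluate Definition 4 by enumerating profiles. The recursion depth is at most $n$ plus the height of the tree, and each level needs polynomial space. ∎

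## 6 Proof Calculus

For $n\le3$, take the $\mathsf{dGL}$ calculus on $\mathsf{dGL}$ formulas, propositional reasoning on all formulas, and the decidable reduction schema
$$(\flat)\qquad P\leftrightarrow P^\flat.$$

**Theorem 20 (Soundness and relative completeness).** *For $n\le3$, this calculus is sound for $\mathsf{CP}_n$ and complete relative to every logic that is differentially expressive for $\mathsf{dGL}$.*

*Proof.* Soundness follows from (F2) and Theorem 12. If $P$ is valid, so is $P^\flat$. Then $P^\flat$ is derivable from tautologies of the given logic by (F2), and $(\flat)$ yields $P$. ∎

Beyond three players, no effective choice of axioms and rules gives such a reduction.

**Theorem 21 (Relative incompleteness).** *For $n\ge3$, the valid formulas of $\mathsf{CP}_{n+1}$ are not recursively enumerable relative to the valid formulas of $\mathsf{CP}_n$. This holds already for single equilibrium modalities over clock games. In particular, no sound effective calculus for $\mathsf{CP}_4$ is complete relative to $\mathsf{dGL}$.*

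*Proof.* Let $\mathrm{Val}_n$ be the set of valid $\mathsf{CP}_n$ formulas. Applying Lemma 16 to universal closures reduces both $\mathrm{Val}_n$ and its complement computably to $\mathrm{Tr}_{n-2}$. So $\mathrm{Val}_n$ is $\Delta^2_{n-2}$. Every set that is recursively enumerable relative to $\mathrm{Val}_n$ is first-order definable from it, and hence also $\Delta^2_{n-2}$.

Lemma 15 with $d=0$ reduces $\mathrm{Tr}_{n-2}$ to validity of single modalities over $(n+1)$-player clock games. By (F3), that validity problem is not $\Delta^2_{n-2}$. ∎

## 7 Conclusion

This paper studied self-enforcing coalitions that form during play, in terminating hybrid games with pure strategies and real payoffs. Their logic reduces to two-player differential game logic exactly when there are at most three players. From the fourth player on, each player adds a level of third-order arithmetic, and completeness relative to fewer players is impossible.

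Two directions remain open. The calculus for three players works by translation, and compositional rules based on the certificates would be more useful in a theorem prover. Games with infinite plays need a different equilibrium concept, because the recursion of Definition 4 is then not well-founded. The lower bounds apply to every such concept that agrees with the present one on loop-free games.

## References

[1] N. Abou El Wafa and A. Platzer. Differential equations as fixpoints and games. arXiv:2504.03495.

[2] J.-P. Benoît and V. Krishna. Renegotiation in finitely repeated games. *Econometrica* 61(2), 1993.

[3] B. D. Bernheim, B. Peleg and M. D. Whinston. Coalition-proof Nash equilibria I: Concepts. *Journal of Economic Theory* 42(1):1–12, 1987.

[4] J. Butte and A. Platzer. Semi-competitive differential game logic. *TABLEAUX*, 2025. arXiv:2505.14688.

[5] J. Butte and A. Platzer. Three-player differential game logic. arXiv:2607.22359, 2026.

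[6] V. Cheval, F. Horn, S. Paul and M. Shirmohammadi. On the complexity of the optimal correlated equilibria in extensive-form games. arXiv:2507.11509, 2025.

[7] C. Harris. Existence and characterization of perfect equilibrium in games of perfect information. *Econometrica* 53(3), 1985.

[8] R. G. Jeroslow. The polynomial hierarchy and a simple model for competitive analysis. *Mathematical Programming* 32, 1985.

[9] Y. N. Moschovakis. *Elementary Induction on Abstract Structures.* North-Holland, 1974.

[10] G. L. Peterson and J. H. Reif. Multiple-person alternation. *FOCS*, 1979.

[11] A. Platzer. Differential game logic. *ACM Transactions on Computational Logic* 17(1), 2015. arXiv:1408.1980.

## Appendix

Induction on a node always means well-founded induction, from children to parents.

### Proof of Lemma 1

(1) Put the defining formula and its negation into negation normal form, and replace $\neg R$ by a new symbol $\bar R$. This gives a simultaneous positive induction for $R$ and $\bar R$, which LFP can express. By induction on $v$, its least fixpoint at $v$ consists of the intended relation and its complement.

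(2) First-order operations are covered by (F3). Let $\Gamma$ be a monotone operator such that $x\in\Gamma(X)$ is $\Delta^2_k$. A set $Y$ is its least fixpoint iff $\Gamma(Y)\subseteq Y$ and there is a well-founded relation $\prec$ on $Y$ with
$$x\in\Gamma(\{y\in Y:y\prec x\})\quad\text{for all }x\in Y.$$
The least fixpoint satisfies this when ordered by stages. Conversely, the first condition makes $Y$ contain the least fixpoint, and the second gives the reverse inclusion by induction on $\prec$.

Well-foundedness is first-order in $\mathcal R$, so this description of $Y$ is $\Sigma^2_k$. Quantifying $Y$ existentially gives $\Sigma^2_k$ definitions of both membership and non-membership. ∎

### Proof of Lemma 7

Suppose $\sigma$ is optimal at all nodes of $i$ in $T_v$, and let $\tau\sim_{\{i\}}\sigma$. Induction on $w\in T_v$ gives $u_i(\tau[w])\le u_i(\sigma[w])$. So $\{i\}$ blocks nowhere in $T_v$.

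Conversely, suppose $\sigma$ is $\{i\}$-stable at $v$ but not optimal at a node $w\in T_v$ of player $i$. Redirect $\sigma$ at $w$ to a better child. The new profile is still $\{i\}$-stable at all children of $w$, so it is $\{i\}$-self-enforcing at $w$. Hence $\{i\}$ blocks $\sigma$ at $w$, a contradiction. ∎

### Proof of Lemma 8

The equivalence is proved by induction on $v$, together with the following claim: if $\sigma$ is $D$-stable at $v$, then
$$L(v)=\{\tau[v]:\tau\sim_D\sigma\text{ is $D$-stable at }v\}.$$
Both are trivial at leaves. At an inner node, each side of the equivalence implies that $\sigma$ is $D$-stable at all children, using the induction hypothesis for the right side. So assume this. The claim then holds at every child.

By Lemma 7, a profile is $D$-self-enforcing at $v$ iff it is $D$-stable at all children and, when the owner of $v$ is in $D$, optimal at $v$. Profiles on the subtrees of different children can be chosen independently.

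If the owner is $i\in D$, a leaf $\ell\in L(c)$ is therefore the outcome of a self-enforcing $\tau\sim_D\sigma$ iff every child $c'$ has some $\ell'\in L(c')$ with $u_i(\ell')\le u_i(\ell)$. Thus the self-enforcing outcomes form $M(v)$. If the owner is outside $D$, they form $L(\sigma(v))$, in which no element dominates another.

In both cases, $L(v)$ is the set of undominated self-enforcing outcomes. So a self-enforcing $\tau\sim_D\sigma$ is stable at $v$ iff $\tau[v]\in L(v)$. This proves the claim, and taking $\tau=\sigma$ proves the equivalence. ∎

### Proof of Lemma 10

*From a certificate to a profile.* Put $\sigma(w)=c_w$ on $T_v$, and let $\sigma$ agree with $\rho$ elsewhere. By condition 2, $\sigma\sim_C\rho$, $\sigma[w]=\ell_w$, and $\sigma$ is optimal at the nodes of members of $C$ in $T_v$.

Fix a pair $D\subset C$. We show $L'(w)=L(w)$ by induction on $w$. This is immediate at leaves and at nodes owned outside $D$. Let $w$ be owned by $i\in D$.

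Conditions 1 and 3 give $I_w\subseteq I(w)$. If $r\notin I_w$, then $r\le r'$ for some $(c,r')\in E_w$. By condition 4, all leaves in $L(c)$ pay player $i$ more than $r$, so $r\notin I(w)$. Hence $I_w=I(w)$.

Condition 5 now says that $B_w\subseteq M(w)$ and that $u(B_w)$ is dense in $u(M(w))$. Dominating a fixed leaf is an open condition on payoff vectors. A leaf is therefore dominated by an element of $M(w)$ iff it is dominated by an element of $B_w$. Thus $L'(w)=L(w)$.

Condition 1 gives $\sigma[w]\in L(w)$ for all $w\in T_v$. By Lemma 8, $\sigma$ is $D$-stable at $v$.

*From a profile to a certificate.* Fix $D$. By Lemma 8, $\ell_w=\sigma[w]\in L(w)$. Choose a countable $W_w\subseteq L(w)$ that contains $\ell_w$. For each $i\in D$, let it also contain a minimizer of $u_i$ on $L(w)$ or, if there is none, a sequence approaching the infimum.

If the owner of $w$ is $i\in D$, choose a countable $B_w\subseteq M(w)$ whose payoff vectors are dense in $u(M(w))$. Also choose a countable cofinal subset of $\mathbb R\setminus I(w)$. For each $r$ in it, put into $E_w$ one pair $(c,r)$ such that all leaves in $L(c)$ pay player $i$ more than $r$. Since $I(w)$ is upward closed, $I_w=I(w)$. At all other nodes, let $B_w$ and $E_w$ be empty.

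Induction and the same density argument give $L'=L$. Conditions 1, 3, 4 and 5 then hold by construction. Condition 2 follows from Lemma 7 and $\sigma\sim_C\rho$. ∎

### Proof of Lemma 11

Whether $\ell\in L'(w)$ depends only on the labels between $w$ and $\ell$. Each condition of Definition 9 is therefore a conjunction of requirements that involve only the labels on one branch. For example, $W_w\subseteq L'(w)$ requires of the branch ending in $\ell$ that, if $\ell\in W_w$, then $\ell$ passes all inner nodes from $w$ on.

Call a labelled branch *correct* if it meets all the requirements that concern it. This is first-order in $\mathcal R$, the tree and $\rho$. Every node and edge lies on a branch, so a labelling is a certificate iff all its branches are correct.

Write $\ell(\lambda)$ for the leaf named by a label $\lambda$. For a labelled downward path $\pi$, define $R(\pi)$ by recursion on its last node $w$. If $w$ is a leaf, $R(\pi)$ says that $\pi$ is correct. Otherwise, $R(\pi)$ says that every child $c$ of $w$ has a label $\lambda$ such that

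- (i) $R(\pi\cdot(c,\lambda))$ holds, and
- (ii) no label $\lambda'$ for $c$ satisfies both $\ell(\lambda')>_C\ell(\lambda)$ and $R((c,\lambda'))$.

Here $(c,\lambda')$ is a path with one node. By Lemma 1, $R$ is LFP-definable. It remains to show, by induction on $v$, that
$$\mathrm{SE}_C(\rho,v)=\{\ell(\lambda):R((v,\lambda))\}.$$

Call a label $\lambda$ for $c$ *efficient* if no element of $\mathrm{SE}_C(\rho,c)$ dominates $\ell(\lambda)$ for $C$. By the induction hypothesis, at nodes strictly below $v$ clause (ii) says that $\lambda$ is efficient.

Now let $\pi$ start at $v$ and end at $w$. A second induction, on $w$, shows that $R(\pi)$ holds iff the nodes strictly below $w$ can be given efficient labels such that all branches extending $\pi$ are correct. In the induction step, the labellings chosen for the disjoint subtrees of the children are combined.

Hence $R((v,\lambda))$ holds iff $\lambda$ is the root label of a certificate on $T_v$ whose other labels are efficient. By Lemma 10, such a certificate with $\ell(\lambda)=\ell$ exists iff some $\sigma\sim_C\rho$ with $\sigma[v]=\ell$ is stable at $v$ for all pairs in $C$ and is not blocked by $C$ strictly below $v$. This says exactly that $\sigma$ is $C$-self-enforcing at $v$. ∎

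### Proof of Lemma 13

From a node other than the root, no coalition can raise the payoffs of all its members by any deviation. Indeed, the payoffs of $1,\dots,k$ and $z$ are constant on each side, so such a coalition lies in $\{a,b\}$. The only decision it can control is the last move of $b$, which does not affect $b$'s payoff. Thus every profile is $N$-stable at both children of the root.

A profile that goes left and is generous is an equilibrium. Player $a$ has the maximal payoff $K$ and joins no blocking coalition, and without $a$ the play stays on the left.

(1) The preceding paragraph gives existence. If there is a conflict, let $z$ reach a false literal on the right and select its variable on the left. Then $x=y$. Let $b$ be stingy and let $a$ go right. Players $1,\dots,k$ and $z$ cannot gain. All three leaves that $\{a,b\}$ can reach pay $h-x$ to $b$, so $b$ cannot gain either. Alone, $a$ receives $h+x$ on both sides. So this profile is an equilibrium.

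(2) Let $x$ and $y$ be the codes that the profile selects on the two sides. Going left would pay $a$ at least $h+x$, so $y\ge x$ by Lemma 7. Suppose $y>x$. Then $a$ and $b$ can go left and be generous, obtaining $K>h+y$ and $h-x>h-y$. That profile is an equilibrium, hence $\{a,b\}$-self-enforcing, so $\{a,b\}$ blocks. Therefore $x=y$. Codes are injective, so the literal reached on the right is false. ∎

### Proof of Lemma 14

The proof is by downward induction on $j$. The case $j=k+1$ is Lemma 13. Let $j\le k$. Inspection of the payoffs gives:

> (∗) The leaves of $G_j$ that pay more than $j$ to both $a$ and player $j+1$ are exactly the targets of $G_{j+1}$. These pay more than $j$ to all members of $C_{j+1}$, and $0$ to everyone else.

Nobody blocks at a stop node, because its owner $a$ receives $0$ at both leaves.

**Case 1: $\theta_j$ fails.** Choose $\xi_{j+1}$ satisfying $\theta_{j+1}$. By induction, $G_{j+1}$ has an equilibrium that extends $\xi_1,\dots,\xi_{j+1}$ and ends in one of its targets $\ell$. Extend it to a profile $\tau$ in which $a$ enters the chain, everybody in the chain continues, and $a$ chooses the zero leaf at each stop node of the chain.

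Suppose a coalition $D$ blocks $\tau$ at the root or at a veto node of this chain, through a profile $\tau'$ with outcome $\ell'>_D\ell$. There are three possibilities.

- The leaf $\ell'$ lies in $G_{j+1}$. Then $\tau'$ is $D$-stable at the root of $G_{j+1}$, so $D$ blocks $\tau$ there too. This is impossible.
- It is a zero leaf of the chain. Then nobody gains.
- It is $o_j$ or a reward leaf of the chain. Then $a$ has changed a move, so $a\in D$. But $a$ does not gain.

Hence $\tau$ is an equilibrium, which proves (1).

Now let $\sigma$ extend $\xi_1,\dots,\xi_j$ and end in $o_j$. Then $\tau\sim_{C_{j+1}}\sigma$, and $\ell>_{C_{j+1}}o_j$ by (∗). As an equilibrium, $\tau$ is $C_{j+1}$-self-enforcing. So $C_{j+1}$ blocks $\sigma$, which proves (2).

**Case 2: $\theta_j$ holds.** Only (1) needs proof. Choose any $\xi_{j+1}$ and, by induction, an equilibrium of $G_{j+1}$ extending $\xi_1,\dots,\xi_{j+1}$. Extend it to a profile $\sigma$ in which $a$ takes $o_j$, everybody in the chain stops, and $a$ grants every reward of the chain.

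At a veto node of the chain, the owner receives the maximal payoff $K$ and joins no blocking coalition. The other players can only change the outcome to a zero leaf. So nobody blocks there.

Suppose $D$ blocks $\sigma$ at the root, through $\tau'$ with outcome $\ell'$. Leaving $o_j$ requires $a\in D$. Since $a$ gains, $\ell'$ lies in $G_{j+1}$. Every veto in the chain has therefore been lifted, so $C_{j+1}\subseteq D$. By (∗), $\ell'$ is a target of $G_{j+1}$ and $D=C_{j+1}$.

Consequently, $\tau'$ still extends $\xi_1,\dots,\xi_j$. It is $C_{j+1}$-stable, and hence $C_{j+2}$-stable, at the root of $G_{j+1}$. Part (2) of the induction hypothesis yields some $\xi'_{j+1}$ with $\theta_{j+1}(\xi_1,\dots,\xi_j,\xi'_{j+1})$. This contradicts $\theta_j$, so $\sigma$ is an equilibrium.

**The final claim.** By (1) and (2), $o_1$ is an equilibrium outcome of $G_1$ iff $\exists\xi_1\,\theta_1$. An assignment satisfies $\Phi$ iff the OR choices can be fixed without conflict. Thus $\exists\xi_k\,\theta_k$ is equivalent to $\exists X_k\,\Phi$. Unfolding the remaining $\theta_j$ gives the truth of the $k$-block condition. ∎

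### Proof of Lemma 15

The definition of $A$ is first normalized in four steps.

1. Replace $\mathbb Z$ by a new set variable $Z$ in the first block. Conjoin to the matrix
$$Z(0)\wedge\forall t\,\big((Z(t)\leftrightarrow Z(t+1))\wedge(0<t<1\to\neg Z(t))\big),$$
which holds iff $Z=\mathbb Z$.

2. Rewrite each set atom $X(e)$ as $\exists y\,(y=e\wedge X(y))$. Transport all bound real variables and all set variables along the bijection $y=t/(1-t^2)$. Real quantifiers now range over $[-1,1]$ and are guarded by $t^2<1$. Set variables range over subsets of $[-1,1]$, and $X(y)$ becomes $X(t)$. After clearing positive denominators, the arithmetic atoms are Boolean combinations of inequalities $p>0$. Scale each $p$ by a positive rational so that $|p|\le1$ on the cube.

3. Add a set variable $S$ to the first block and replace each $p>0$ by $S(p)$. Conjoin
$$\forall t\in[-1,1]\ \Big((S(t)\leftrightarrow S(t/2))\wedge S\big(\tfrac{3+t}{4}\big)\wedge\neg S(-t^2)\Big),$$
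which holds iff $S=(0,1]$.

4. Rewrite the set quantifiers as $\exists\bar X_1\neg\exists\bar X_2\cdots\neg\exists\bar X_k$, negating the matrix if $k$ is even. Put the resulting matrix $\varphi$ into negation normal form.

All atoms of $\varphi$ now have the form $X(p)$, where $p$ is a polynomial with values in $[-1,1]$ on the cube.

Let $V_j$ consist of the pairs $(X,r)$ with $X$ in $\bar X_j$ and $r\in[-1,1]$. For given $\bar x$, let $\Phi$ be the evaluation tree of $\varphi$, with $\wedge,\forall$ as AND nodes and $\vee,\exists$ as OR nodes. Number the set variables and their negations from $0$ to $\mu-1$. Give the literal with number $m$ and argument $r$ the code
$$\frac{3m+1+r}{3\mu}.$$
This code is injective, lies in $[0,1]$ and is affine in $r$. The resulting $k$-block condition is true iff $\bar x\in A$.

Its game $G_1$ is the tree of a single clock game $\alpha$ with parameters $\bar x$. Quantifiers of $\varphi$ become moves $\mathrm{pick}_z$ or $\mathrm{pick}_k$, each with its own clock. On the left, $z$ selects $X$ by discrete choices and $r$ by $\mathrm{pick}_z$, which reaches each variable exactly once. All other moves are binary choices.

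Let each sequence of discrete choices finish by assigning its own number $q$ to a variable $s$. On that sequence, the payoff of player $i$ divided by $K$ is a polynomial $p_{i,q}$ with values in $[0,1]$. Take
$$P_i\equiv\bigvee_q\,(s=q\wedge g\le p_{i,q}),$$
and let $F$ say that $s$ is the number of $o_1$. Lemma 14 completes the proof. ∎

### Proof of Lemma 16

First treat a well-founded tree, with its owners and payoffs, as a set parameter. Profiles are also coded by sets, and $\sigma[v]=\ell$ is first-order. We show by induction on $m=|C|\ge3$ that the relations
$$\ell\in\mathrm{SE}_C(\sigma,v)\qquad\text{and}\qquad\text{$\sigma$ is $C$-stable at $v$}$$
are $\Delta^2_{m-2}$.

A profile $\sigma$ is $C$-stable at $v$ iff it is $D$-stable at $v$ for all $D\subset C$ of size $m-1$ and, for all $w\in T_v$, no element of $\mathrm{SE}_C(\sigma,w)$ dominates $\sigma[w]$ for $C$. Stability for pairs is LFP-definable by Lemmas 8 and 1. So it suffices to treat $\mathrm{SE}_C$. For $m=3$, use Lemmas 11 and 1.

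Let $m>3$. By induction on the tree, $Y=\{(v,\ell):\ell\in\mathrm{SE}_C(\sigma,v)\}$ is the unique set of node–leaf pairs with the following property: $(v,\ell)\in Y$ iff there is a profile $\tau\sim_C\sigma$ such that

- $\tau[v]=\ell$,
- $\tau$ is $D$-stable at $v$ for all $D\subset C$ of size $m-1$, and
- there is no $(w,\ell')\in Y$ with $w$ strictly below $v$ and $\ell'>_C\tau[w]$.

The right side of this equivalence is $\Sigma^2_{m-3}$ by the induction hypothesis on $m$. The statement that the equivalence holds for all $v$ and $\ell$ is therefore $\Delta^2_{m-2}$. Quantifying $Y$ existentially gives $\Sigma^2_{m-2}$ definitions of both membership and non-membership in $\mathrm{SE}_C$.

The lemma now follows by induction on formulas. First-order operators and $\mathsf{dGL}$ modalities are LFP definitions over their subformulas, so Lemma 1 applies. For an equilibrium modality, the statement that a set $T$ codes $T(\alpha,\omega)$, with its payoffs and the leaves satisfying $F$, is $\Delta^2_{n-2}$ by induction. By the case $C=N$ above, the statement that $T$ is well-founded and has an equilibrium ending in $F$ is $\Delta^2_{n-2}$ as well, because equilibrium outcomes are the undominated elements of $\mathrm{SE}_N$ at the root. Quantifying $T$ existentially gives $\Sigma^2_{n-2}$ definitions of the modality and of its negation. Every step is effective. ∎
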